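# A Short Proof of the Large Sample Expansions for Cross-Validated Kernel Estimators of Cell Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grund (1993) found the bias, the mean summed squared error and the limit law of kernel estimators for the cell probabilities of a fixed table, with the bandwidth chosen by least-squares cross-validation. We give a short, self-contained proof that does not use the implicit function theorem. For a scalar bandwidth we assume that the kernel matrix is irreducible at positive bandwidths, that its derivative is Lipschitz, and that its derivative at zero does not annihilate the true probability vector. These conditions are weaker than the original ones and admit cells of probability zero. Vector bandwidths are treated under a rank condition, provided that they tend to zero; they may lie on the boundary of their range.

*Key words and phrases:* categorical data, kernel estimators, cross-validation, bias, mean summed squared error.

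## 1. Introduction

A kernel estimator for categorical data averages the observed frequencies over neighbouring cells (Aitchison and Aitken [1]). If cross-validation chooses the amount of averaging, the estimator becomes a nonlinear function of the data, defined through a minimization. Its moments can then no longer be read off from those of the multinomial distribution.

Grund [7] determined these moments for a fixed table and a general class of kernels. The main results there, Theorems 5.1–5.3, give the bias and the second moments up to $O(N^{-2})$ for sample size $N$, together with asymptotic normality. The proof regards the bandwidth as an implicit function of $N$ and the frequencies. Four lemmas control the minimizer. An appendix, whose proof is referred to the thesis [6], shows that it is three times differentiable and computes derivatives up to second order. A further appendix turns these derivatives into moments.

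The proof given here never differentiates the bandwidth. We write the cross-validation criterion in exact form and compare its minimum with its value at zero, which shows at once that the bandwidth is $O(N^{-1})$. On that scale the first-order condition is a linear equation, up to an error $O(N^{-2})$. Solving it gives one deterministic expansion of the estimator, valid for every sample, and the theorems follow by taking expectations.

Several ingredients are known. Closed forms of least-squares cross-validation criteria are standard; see Rudemo [11] and Celisse [3]. Stone [12] had already treated shrinkage towards the uniform distribution explicitly. The comparison with bandwidth zero, the use of irreducibility, and the signs of the derivative of the kernel matrix all occur in [7]. There the comparison uses a remainder bound $O(N^{-1})$ that is uniform in the bandwidth, and it shows only that smoothing moves the frequencies by $O(N^{-1/2})$. We keep the fact that the remainder vanishes at bandwidth zero. This gives the correct order directly and makes the implicit function unnecessary.

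Among later papers, Li and Racine [9] and Ouyang, Li and Racine [10] study rates and limit laws for cross-validated product kernels. Dæhlen, Hjort and Hobæk Haff [5] develop a general limit theory for estimators with tuned parameters. Their remainders $o_p(N^{-1/2})$ do not resolve a bias of order $N^{-1}$. We know of no proof of the moment expansions for general kernel matrices other than that of [7].

Sections 2–4 fix the setting. Sections 5 and 6 state the theorems, numbered as in [7]; apart from the extensions noted in the remarks, the statements are Grund's. Section 7 contains the proofs, beginning with the complete proof of Theorems 5.1–5.3. No result of [7] is used. The Appendix checks our conditions for the standard kernels.

## 2. Kernel Estimators

Let $J$ be a set of $t$ cells, let $\mathscr S_t$ be the simplex of probability vectors on $J$, and let $c_t$ be the uniform vector. The vector $\hat p$ of relative frequencies is such that $N\hat p$ is multinomial with parameters $N\ge2$ and $p\in\mathscr S_t$. A kernel estimator has the form

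$$\hat k(\vartheta)=A(\vartheta)\hat p,\qquad \vartheta\in[0,1]^r,$$

where $A(\vartheta)=(a_{ij}(\vartheta))$ is doubly stochastic, depends continuously on $\vartheta$, and satisfies $A(0)=I$. The further requirement of [7] that $a_{jj}\ge a_{ij}$ will not be needed.

Two examples are the *pseudo-Bayes estimator*

$$\hat k(\vartheta)=(1-\vartheta)\hat p+\vartheta c_t \tag{2.1}$$

and *Aitchison and Aitken's estimator* with 0–1 distances. For the latter, the cells are $i=(i_1,\dots,i_m)$ with $1\le i_\nu\le t_\nu$, and

$$a_{ij}(\vartheta)=\prod_{\nu:\,i_\nu\ne j_\nu}\vartheta_\nu\Big/\prod_{\nu=1}^m\{1+(t_\nu-1)\vartheta_\nu\}. \tag{2.2}$$

Its one-parameter version takes all $\vartheta_\nu$ equal.

## 3. Choosing the Bandwidth

Let $e_i$ be the unit vector of cell $i$. For $q\in\mathscr S_t$, the least-squares cross-validation criterion is

$$c(N,\vartheta,q)=\sum_{i\in J}q_i\,\|A(\vartheta)q_{-i}-e_i\|^2,\qquad q_{-i}=\frac{Nq-e_i}{N-1}. \tag{3.1}$$

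Let $\vartheta_{\rm LS}(N,q)$ be any minimizer over $[0,1]^r$, and put

$$k(N,q)=A(\vartheta_{\rm LS}(N,q))\,q,\qquad \hat\vartheta_{\rm LS}=\vartheta_{\rm LS}(N,\hat p),\qquad \hat k_{\rm LS}=k(N,\hat p).$$

Since $\hat p$ takes finitely many values, measurability is automatic.

For comparison, let $\vartheta_{\rm opt}$ and $\hat\vartheta_{\rm opt}$ be any minimizers of the mean and the actual summed squared error,

$$\delta_{\rm M}(\vartheta)=E\|A(\vartheta)\hat p-p\|^2\qquad\text{and}\qquad \delta_{\rm A}(\vartheta)=\|A(\vartheta)\hat p-p\|^2 .$$

## 4. Assumptions and Notations

The table, the kernel and $p$ are fixed, and $N\to\infty$. A prime denotes transposition, and matrices carry the Euclidean norm. Constants in $O(\cdot)$ may depend on $p$ and on the function $A$, but not on $N$, $q$, $\vartheta$ or the choice of minimizer. We write

$$B=B(\vartheta)=A(\vartheta)-I,\qquad S(q)=\operatorname{Diag}\{q\}-qq',\qquad D=\hat p-p .$$

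The only probabilistic facts we need are

$$ED=0,\qquad EDD'=N^{-1}S(p),\qquad E\|D\|^4=O(N^{-2}), \tag{4.1}$$

and the central limit theorem, by which $\sqrt N D$ converges in law to $Z\sim N_t(0,S(p))$. The last bound in (4.1) follows from the binomial formula $ED_i^4=3v^2N^{-2}+v(1-6v)N^{-3}$ with $v=p_i(1-p_i)$. The bound is summable in $N$, so $D\to0$ almost surely.

## 5. Theorems on the Estimator

For $r=1$, a dot denotes differentiation in $\vartheta$, and $H=\dot A(0)$. We use three conditions.

**C1.** $A$ is differentiable on $[0,1]^r$, with Lipschitz derivative.

**C2.** $A(\vartheta)$ is irreducible for $\vartheta>0$.

**C3.** $Hp\ne0$.

Whenever $Hq\neq0$, put

$$\tau(q)=-\frac{\operatorname{tr}\{HS(q)\}}{\|Hq\|^2}.$$

**Theorem 5.1.** *If $r=1$ and C1–C3 hold, then*

$$E\hat k_{\rm LS}-p=N^{-1}b+O(N^{-2}),\qquad b=\tau(p)Hp .$$

**Theorem 5.2.** *If $r=1$ and C1–C3 hold, then*

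(i) $E(\hat k_{\rm LS}-p)(\hat k_{\rm LS}-p)'=N^{-1}S(p)+O(N^{-2})$,

(ii) $E\|\hat k_{\rm LS}-p\|^2=N^{-1}(1-\|p\|^2)+O(N^{-2})$,

(iii) $\operatorname{var}\hat k_{\rm LS}=N^{-1}S(p)+O(N^{-2})$.

**Theorem 5.3.** *If $r=1$ and C1–C3 hold, then $\sqrt N(\hat k_{\rm LS}-p)$ converges in law to $N_t(0,S(p))$.*

*Remark.* C2 and C3 are assumptions A2 and A4 of [7]. C1 is weaker than A3, which asks for four continuous derivatives. Assumption A1, that $p\ne c_t$ and all $p_i>0$, is dropped. Its first half follows from C3, because $A(\vartheta)c_t=c_t$ gives $Hc_t=0$. Its second half, described in [7] as a technical convenience, is not needed.

**Theorem 5.4.** *If $r=1$ and C1–C3 hold, then*

(i) $N\delta_{\rm A}(\hat\vartheta_{\rm LS})$ *converges in law to* $V'S(p)V$, *where* $V\sim N_t(0,I)$,

(ii) $N\{\delta_{\rm A}(\hat\vartheta_{\rm LS})-\delta_{\rm A}(0)\}\to0$ *almost surely.*

For general $r$, let $H_\nu=\partial_{\vartheta_\nu}A(0)$ and $H(x)=\sum_\nu x_\nu H_\nu$. We replace C2 and C3 by the following conditions.

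**C4.** $H_1p,\dots,H_rp$ are linearly independent.

**C5.** $\vartheta_{\rm LS}(N,q)\to0$ as $(N,q)\to(\infty,p)$.

Under C4 the quadratic function

$$Q(x)=\|H(x)p\|^2+2\operatorname{tr}\{H(x)S(p)\}$$

is strictly convex, and it has a unique minimizer $x^*$ on $[0,\infty)^r$.

**Theorem 5.5.** *If $r\ge1$ and C1, C4, C5 hold, then*

$$E\hat k_{\rm LS}-p=N^{-1}H(x^*)p+O(N^{-3/2}),$$

*and the conclusions of Theorems 5.2 and 5.3 are valid.*

*Remark.* Assumptions A5, A6 and A7 of [7] imply C5, C1 and C4, respectively, and the bias is given there as $O(N^{-1})$. Assumption A5 also requires the bandwidth to lie in the open cube, which we do not assume. Grund notes that this requirement is restrictive and refers to [6] for ways around it. We have not seen that thesis, and our extension may overlap with it.

**Theorem 5.6.** *For every $r\ge1$ and $p\in\mathscr S_t$, without any of C1–C5, $\hat k_{\rm LS}\to p$ almost surely.*

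## 6. Theorems on the Bandwidth

**Theorem 6.1.** *If $r=1$, C1–C3 hold and all $p_i>0$, then $\hat\vartheta_{\rm LS}/\vartheta_{\rm opt}\to1$ almost surely.*

*Remark.* In [7] this is shown in probability for (2.1) and for the one-parameter version of (2.2) with binary variables. That proof uses known expansions of $\vartheta_{\rm opt}$, such as Hall's [8]. Here one lemma gives the expansions of both bandwidths.

**Theorem 6.2.** *If $r=1$, C1–C3 hold and all $p_i>0$, then both*

$$1-\frac{\delta_{\rm A}(\hat\vartheta_{\rm opt})}{\delta_{\rm A}(0)}\qquad\text{and}\qquad 1-\frac{\delta_{\rm A}(\hat\vartheta_{\rm opt})}{\delta_{\rm A}(\hat\vartheta_{\rm LS})}$$

*equal $\hat\gamma+O_p(N^{-1/2})$, where*

$$\hat\gamma=\frac{(D'H\hat p)^2}{\|H\hat p\|^2\|D\|^2}\,I_{\{\hat\vartheta_{\rm opt}>0\}}$$

*lies in $[0,1]$ and does not tend to zero in probability.*

The denominators vanish only with probability tending to zero. On that event the ratios are taken to be $0$.

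## 7. Proofs

**Lemma 7.1.** *The difference $F(\vartheta)=c(N,\vartheta,q)-c(N,0,q)$ equals*

$$F(\vartheta)=\|Bq\|^2+2\alpha\operatorname{tr}\{BS(q)\}+\beta\operatorname{tr}\{BS(q)B'\}, \tag{7.1}$$

*with $\alpha=N/(N-1)^2$ and $\beta=1/(N-1)^2$. At every minimizer of $F$,*

$$\|Bq\|^2\le 8\|B\|/N. \tag{7.2}$$

*Proof.* Since $q_{-i}=q+(q-e_i)/(N-1)$,

$$Aq_{-i}-e_i=Bq+\frac{NI+B}{N-1}\,(q-e_i).$$

Under the weights $q_i$, the vectors $q-e_i$ have mean zero and covariance matrix $S(q)$. Hence

$$c(N,\vartheta,q)=\|Bq\|^2+(N-1)^{-2}\operatorname{tr}\{(NI+B)S(q)(NI+B)'\},$$

which gives (7.1). At a minimizer, $F\le F(0)=0$. The last term of (7.1) is nonnegative, $\alpha\le4/N$, and $\|S(q)\|\le\operatorname{tr}S(q)\le1$. So (7.2) follows from the Cauchy–Schwarz inequality. ∎

**Lemma 7.2.** *Let $r=1$ and assume C1–C3. There are $\rho>0$ and $N_0$ such that, for $N\ge N_0$ and $q\in U=\{q\in\mathscr S_t:\|q-p\|\le\rho\}$,*

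$$\vartheta_{\rm LS}(N,q)=N^{-1}\tau(q)+O(N^{-2}).$$

*Proof.* First we show that $B(\vartheta)p\ne0$ for $\vartheta>0$. Double stochasticity gives the familiar Dirichlet form identity

$$\sum_{i,j}a_{ij}(p_i-p_j)^2=-2p'Bp. \tag{7.3}$$

If $Bp=0$, then $p_i=p_j$ whenever $a_{ij}>0$. By C2 this forces $p=c_t$, which C3 excludes.

The matrix $B(\vartheta)/\vartheta$, defined as $H$ at zero, is therefore continuous on $[0,1]$ and never annihilates $p$. By compactness there are $\kappa,\rho>0$ such that

$$\|B(\vartheta)q\|\ge\kappa\vartheta\quad\text{and}\quad\|Hq\|\ge\kappa\qquad(0\le\vartheta\le1,\ q\in U). \tag{7.4}$$

Now let $q\in U$ and let $\vartheta$ minimize $F$. By C1, $B=\vartheta H+O(\vartheta^2)$ and $\dot A=H+O(\vartheta)$. So (7.2) and (7.4) give $\kappa^2\vartheta^2=O(\vartheta/N)$, that is,

$$\vartheta=O(N^{-1}).$$

In particular, $\vartheta<1$ for $N\ge N_0$, say.

Next, $\dot F(\vartheta)=0$. This is clear if $\vartheta>0$. If $\vartheta=0$, minimality gives $\dot F(0)\ge0$. On the other hand, $A$ has entries in $[0,1]$ and $A(0)=I$. Thus $H$ is nonpositive on the diagonal and nonnegative off it, while $S(q)$ has the opposite signs. Therefore

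$$\dot F(0)=2\alpha\sum_{i,j}H_{ij}S_{ij}(q)\le0, \tag{7.5}$$

and again $\dot F(\vartheta)=0$.

Finally, we differentiate (7.1) and use $\vartheta=O(N^{-1})$, $\alpha=N^{-1}+O(N^{-2})$ and $\beta=O(N^{-1})$:

$$\begin{aligned}0=\tfrac12\dot F(\vartheta)&=(Bq)'\dot Aq+\alpha\operatorname{tr}\{\dot AS(q)\}+\beta\operatorname{tr}\{\dot AS(q)B'\}\\&=\vartheta\|Hq\|^2+N^{-1}\operatorname{tr}\{HS(q)\}+O(N^{-2}).\end{aligned} \tag{7.6}$$

Division by $\|Hq\|^2\ge\kappa^2$ completes the proof. ∎

*Proof of Theorems 5.1–5.3.* For $N\ge N_0$ and $q\in U$, Lemma 7.2 gives

$$k(N,q)-q=B(\vartheta_{\rm LS})q=N^{-1}\tau(q)Hq+O(N^{-2}). \tag{7.7}$$

The function $\tau(q)Hq$ is rational, and its denominator is at least $\kappa^2$ on the compact convex set $U$. By Taylor's formula it equals $b+L(q-p)+O(\|q-p\|^2)$ for a fixed matrix $L$. Since $2N^{-1}\|q-p\|^2\le N^{-2}+\|q-p\|^4$, we obtain

$$k(N,q)=q+N^{-1}\{b+L(q-p)\}+O\big(N^{-2}+\|q-p\|^4\big). \tag{7.8}$$

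This expansion holds for *all* $N\ge2$ and $q\in\mathscr S_t$. Indeed, in the remaining cases $N^{-2}+\|q-p\|^4\ge\min(N_0^{-2},\rho^4)$, and all other terms are bounded.

Setting $q=\hat p$ gives

$$\hat k_{\rm LS}-p=Y+R,\qquad Y=D+N^{-1}(b+LD).$$

Here $Y$ and $R$ are uniformly bounded, and (4.1) yields

$$E\|R\|=O(N^{-2}),\qquad EY=N^{-1}b,\qquad EYY'=N^{-1}S(p)+O(N^{-2}).$$

The first two relations prove Theorem 5.1. By boundedness, $(Y+R)(Y+R)'=YY'+O(\|R\|)$, which proves Theorem 5.2(i). Taking the trace gives (ii), and subtracting the outer product of the bias gives (iii). Lastly, $E\|\hat k_{\rm LS}-\hat p\|=O(N^{-1})$, so $\sqrt N(\hat k_{\rm LS}-p)$ has the same limit law as $\sqrt ND$. ∎

This completes the proof of the main results. The rest of the section derives the supplementary theorems.

*Proof of Theorem 5.4.* By Theorem 5.3, $N\delta_{\rm A}(\hat\vartheta_{\rm LS})$ converges in law to $\|Z\|^2$, which is distributed as $V'S(p)V$. For (ii), put $W=\hat k_{\rm LS}-\hat p$. Almost surely $D\to0$, and then $NW$ is bounded by (7.7). Hence

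$$N\{\delta_{\rm A}(\hat\vartheta_{\rm LS})-\delta_{\rm A}(0)\}=NW'(2D+W)\to0.\qquad∎$$

*Proof of Theorem 5.5.* By C4 there is $\kappa>0$ with $\|H(x)p\|\ge2\kappa\|x\|$ for all $x\in\mathbb R^r$. By C1,

$$B(\vartheta)q=H(\vartheta)p+O\big(\|\vartheta\|^2+\|\vartheta\|\,\|q-p\|\big).$$

Take $\vartheta=\vartheta_{\rm LS}(N,q)$ with $N$ large and $q$ close to $p$. Then C5 gives $\|Bq\|\ge\kappa\|\vartheta\|$, and (7.2) shows that $x=N\vartheta$ is bounded. Put $\eta=N^{-1}+\|q-p\|$. The expansion in (7.6), applied to each partial derivative, gives

$$N\nabla F(\vartheta)=\nabla Q(x)+O(\eta).$$

We now use the standard stability argument for constrained minimizers (see, e.g., [2]). For large $N$ the point $x^*/N$ lies in $[0,1]^r$, so minimality of $\vartheta$ and of $x^*$ gives

$$\nabla F(\vartheta)'(x-x^*)\le0\le\nabla Q(x^*)'(x-x^*).$$

Consequently,

$$2\|H(x-x^*)p\|^2=\{\nabla Q(x)-\nabla Q(x^*)\}'(x-x^*)\le O(\eta)\,\|x-x^*\|,$$

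and $x=x^*+O(\eta)$. Thus $k(N,q)=q+N^{-1}H(x^*)p+O(\eta/N)$.

Extending this to all $(N,q)$ as in (7.8), we get $\hat k_{\rm LS}-p=Y+R$, where now

$$Y=D+N^{-1}H(x^*)p,\qquad R=O\big(N^{-2}+N^{-1}\|D\|+\|D\|^4\big).$$

By (4.1), $E\|R\|=O(N^{-3/2})$, which gives the bias and the limit law. Since $D$ is bounded,

$$\|Y\|\,\|R\|+\|R\|^2=O\big(N^{-2}+N^{-1}\|D\|^2+\|D\|^4\big),$$

and this has expectation $O(N^{-2})$. As $EYY'=N^{-1}S(p)+O(N^{-2})$, the second moments follow as before. ∎

*Proof of Theorem 5.6.* Since $B$ is bounded, (7.2) gives $\|\hat k_{\rm LS}-\hat p\|^2=O(N^{-1})$ for every sample, and $\hat p\to p$ almost surely. ∎

*Proof of Theorem 6.1.* By (4.1),

$$\delta_{\rm M}(\vartheta)=\|Bp\|^2+N^{-1}\operatorname{tr}\{AS(p)A'\}.$$

So $\delta_{\rm M}(\vartheta)-\delta_{\rm M}(0)$ has the form (7.1) with $q=p$ and $\alpha=\beta=1/N$. The proofs of (7.2) and Lemma 7.2 used only that $0<\alpha\le4/N$, $\alpha=N^{-1}+O(N^{-2})$ and $0\le\beta=O(N^{-1})$. Hence $N\vartheta_{\rm opt}\to\tau(p)$. Lemma 7.2 also gives $N\hat\vartheta_{\rm LS}\to\tau(p)$ almost surely.

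It remains to see that $\tau(p)>0$. Every term of the sum in (7.5) is nonpositive. At $q=p$ some term is negative, because $H\ne0$ and $S(p)$ has no zero entry. ∎

*Proof of Theorem 6.2.* With probability tending to one, $D$ is nonzero and as small as we please, and we work on this event. Put $h=H\hat p$, so that $\|h\|\ge\kappa$.

From $\delta_{\rm A}(\vartheta)=\|D+B\hat p\|^2$ and $\delta_{\rm A}(\hat\vartheta_{\rm opt})\le\|D\|^2$ we get $\|B(\hat\vartheta_{\rm opt})\hat p\|\le2\|D\|$. By (7.4), $\hat\vartheta_{\rm opt}$ lies in $[0,2\|D\|/\kappa]$. On this interval C1 gives

$$\delta_{\rm A}(\vartheta)-\delta_{\rm A}(0)=2\vartheta D'h+\vartheta^2\{\|h\|^2+O(\|D\|)\}.$$

Thus $\hat\vartheta_{\rm opt}>0$ exactly when $D'h<0$. The minimum of $2\vartheta D'h+\vartheta^2\|h\|^2$ over $\vartheta\ge0$ is attained in the same interval and equals $-\hat\gamma\|D\|^2$. Therefore

$$\delta_{\rm A}(\hat\vartheta_{\rm opt})/\delta_{\rm A}(0)=1-\hat\gamma+O(\|D\|),$$

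which is the first assertion.

Since $\hat k_{\rm LS}-\hat p=O_p(N^{-1})$ and $Z\ne0$ almost surely, $\delta_{\rm A}(\hat\vartheta_{\rm LS})/\delta_{\rm A}(0)=1+O_p(N^{-1/2})$. This gives the second assertion.

The Cauchy–Schwarz inequality gives $0\le\hat\gamma\le1$, and $\hat\gamma$ converges in law to

$$\frac{\{\min(Z'Hp,0)\}^2}{\|Hp\|^2\|Z\|^2}.$$

The entries of $Hp$ sum to zero and do not all vanish, so they are not all equal. As all $p_i>0$, the normal variable $Z'Hp$ has positive variance. The limit is therefore positive with probability $1/2$. ∎

## A. Appendix

*One-parameter kernels.* For (2.1) and the one-parameter version of (2.2), C1–C3 hold for every $p\ne c_t$. The entries are smooth in $\vartheta$ and positive for $\vartheta>0$, which gives C1 and C2. For (2.1), $Hp=c_t-p\neq0$. For (2.2), differentiating (7.3) at zero shows that $-2p'Hp$ is the sum of $(p_i-p_j)^2$ over the ordered pairs of cells differing in exactly one coordinate. This sum is positive unless $p=c_t$.

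*The $m$-parameter kernel (2.2).* Here C1 is clear, and C4 implies C5, so Theorem 5.5 needs only C4. To see this, let $\vartheta^*$ be a limit point of $\vartheta_{\rm LS}(N,q)$ as $(N,q)\to(\infty,p)$. By (7.2), $B(\vartheta^*)p=0$.

Suppose that $\vartheta^*_\nu>0$. Then $a_{ij}(\vartheta^*)>0$ for cells differing only in coordinate $\nu$, and (7.3) shows that $p_i$ does not depend on $i_\nu$. Smoothing in coordinate $\nu$ alone then leaves $p$ unchanged, so $H_\nu p=0$, contrary to C4. Hence $\vartheta^*=0$.
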